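# Oracle and conditional lower bounds for pseudo-polynomial min-max and min-max regret algorithms on matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max and min-max regret problems with $k$ scenarios and costs at most $M$ can be solved by aggregating the scenarios into instances of the exact version. For bases of matroids whose exact version is pseudo-polynomial, a known refinement of this method takes time $(kM)^{O(k^2)}$ times a polynomial. We prove that the quadratic exponent is necessary at this level of generality, in three senses.

First, when the matroid and its exact version are given by oracles, an algorithm needs either coefficients of size $M^{(k-1)^2}/k^{O(k)}$ or exponentially many calls. This holds unconditionally for even $M\ge(40k)^{10}$. On the hard instances, aggregation attains this exponent up to an additive $k$.

Second, we construct explicit matroids with a pseudo-polynomial exact version for which time $f(k)M^{o(k^2)}$ times a polynomial is impossible, unless circuit satisfiability has subexponential algorithms.

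Third, unless $\kappa$-cliques in $N$-vertex graphs can be detected in time $f(\kappa)N^{o(\kappa)}$, the same holds for a class of matroids with an efficiently computable, positively weighted generating polynomial of the bases.

## 1 Introduction

When the costs of a combinatorial problem are uncertain, one can list $k$ plausible cost vectors, called scenarios, and ask for one solution that behaves well in all of them. The min-max criterion judges a solution by its largest cost. The min-max regret criterion judges it by its largest excess over the optimum of a scenario [13]. Both criteria make the spanning tree problem NP-hard with only two scenarios.

Aissi, Bazgan and Vanderpooten [2] gave a general pseudo-polynomial method for constant $k$. With $m$ elements and costs at most $M$, they write the $k$ costs of each element as the digits of one number in base $mM+1$. They then call an algorithm for the *exact version*, which asks for a solution of prescribed value. For spanning trees, such an algorithm follows from the matrix-tree theorem [3]. The total time is $(mM)^{O(k)}$.

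On matroids, $m$ can be removed from the exponential factor. Eisenbrand, Rohwedder and Węgrzycki [11] combine aggregation with a proximity theorem and obtain time $(kM)^{O(k^2)}$ times a polynomial. Their argument uses only the matroid axioms and a pseudo-polynomial algorithm for the exact version.

The same quadratic exponent was long the best known for integer programs with $k$ equations and bounded variables. Rohwedder and Węgrzycki [14] formulated the hypothesis that it is essentially optimal there, and noted that the matroid algorithm would then be tight. This explanation is no longer available. Chen, Mao and Zhang [6, 7, 8] recently obtained an exponent of $M$ linear in $k$ for bounded integer programs, and [8] also reports an algorithm whose remaining dependence on $k$ is $2^{O(k\log^2k)}$. One may therefore hope for the same improvement on all matroids with a pseudo-polynomial exact version.

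We show that no such general improvement exists, unconditionally for oracle algorithms and under complexity assumptions for all algorithms.

- With oracle access, coefficients of size $M^{(k-1)^2}/(40k)^{5k}$ do not suffice unless $2^{\Omega(m)}$ calls are made, for large even $M$ (Theorem 1). On the same instances, the method of [2] uses coefficients at most $2(M+1)^{k^2-k+1}$.
- For an explicit class of matroids with a pseudo-polynomial exact version, an exponent $o(k^2)$ would give subexponential algorithms for the satisfiability of arbitrary Boolean circuits (Theorem 2).
- Even an efficient weighted counting formula, as provided for spanning trees by the matrix-tree theorem, does not help, unless cliques can be found with a sublinear exponent (Theorem 3).

We also prove versions for costs in $\{0,1\}$. Our matroids are sparse paving matroids, and we do not claim that they are linear. The best exponent for spanning trees, and for linear matroids, remains open. Our results show that, under the stated assumptions, improving it requires more than the matroid axioms and efficient weighted counting.

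The closest earlier lower bound is due to Doron-Arad, Kulik and Shachnai [10]. They hide a basis among the sets of a prescribed weight, and encode satisfiability in a matroid, to show that the exact version is *not* pseudo-polynomial on general matroids. Hiding a basis in this way goes back at least to Jensen and Korte [12]. We use this device too, but we need the exact version to be *easy for every choice of coefficients*, while the problem with $k$ scenarios stays hard. The new step is a shattering argument, which shows that one equation with small coefficients can single out very few of the possible hidden bases.

Section 2 contains definitions and the known upper bound. Section 3 treats oracle algorithms, Section 4 explicit matroids, and Section 5 matroids with a counting formula.

## 2 Preliminaries

Let $\mathcal P$ be the problem of finding a minimum cost basis in a class of matroids. The ground set $E$ has $m$ elements, the rank is $n$, and solutions are viewed as subsets $x\subseteq E$. Each of the $k\ge2$ scenarios $s$ gives a cost $c^s_e\in\{0,\dots,M\}$ to every element. We write $val(x,s)=\sum_{e\in x}c_e^s$, and $val_s^*$ for its minimum over the bases. MIN-MAX $\mathcal P$ and MIN-MAX REGRET $\mathcal P$ ask for a basis minimizing, respectively,

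$$\max_s val(x,s)\qquad\text{and}\qquad\max_s\big(val(x,s)-val^*_s\big).$$

EXACT $\mathcal P$ has as input coefficients $w\in\{0,\dots,W\}^E$ and a value $v$. It asks whether some basis has $w(x)=\sum_{e\in x}w_e=v$, and its search version asks for such a basis. A class is *explicit* if its matroids have encodings from which independence can be tested in polynomial time. The size of an instance is $|I|$, and *pseudo-polynomial* means polynomial in $|I|$ and $W$. Logarithms are in base 2.

The following bound is essentially proved in [11]. We recall the argument in order to cover both criteria.

**Proposition 1.** *If EXACT $\mathcal P$ and its search version are pseudo-polynomial on an explicit class of matroids, then MIN-MAX (REGRET) $\mathcal P$ is solvable in time $(kM)^{O(k^2)}|I|^{O(1)}$.*

*Proof.* Theorem 2 of [11] states the following. Let $A$ be an integer matrix with $k$ rows and entries of absolute value at most $M$, and suppose that some basis satisfies $Ax=u$. Then every vertex of the base polytope intersected with $\{z:Az=u\}$ is within $\ell_1$-distance $(2kM)^{13k}$ of such a basis.

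For each candidate optimum $v\le mM$, we must test the inequalities $val(x,s)\le u_s$, where $u_s=v$ or $u_s=val_s^*+v$. For each $s$, add as a direct summand a uniform matroid of rank $2mM$ on $4mM$ elements. Half of these cost 1 in scenario $s$, and all their other costs are 0. The inequalities become equations.

Compute a vertex as above, if there is one, and round its restriction to $E$ to a nearest set $y$. If a solution exists, one satisfies $|x\triangle y|\le\Gamma=2(2kM)^{13k}$. For such bases, each $val(x,s)$ lies in a known interval of $2\Gamma M+1$ integers. Enumerate these $k$ values and $|x\setminus y|$, which determines $|x\triangle y|$. Each choice is tested by one exact instance, with objective

$$|x\setminus y|+(m+1)\sum_{s=1}^k(2\Gamma M+1)^{s-1}val(x,s).\qquad\square$$

All our matroids come from one standard construction. Let $E$ be a set of $m$ distinct integer vectors, and let $1\le n<m$. An $n$-subset of $E$ is *balanced* if its vectors sum to zero.

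**Lemma 1.** *For every family $H$ of balanced sets, the unbalanced $n$-subsets together with the members of $H$ are the bases of a matroid $\mathcal N_H$. All sets with fewer than $n$ elements are independent in it.*

*Proof.* Since the vectors are distinct, an $(n-1)$-subset has at most one balanced extension. It has at least two extensions, so it lies in a basis.

Let $x,y$ be bases and $e\in x\setminus y$. If $y\setminus x=\{e'\}$, then $x-e+e'=y$. Otherwise there are at least two choices of $e'\in y\setminus x$, and one of them makes $x-e+e'$ unbalanced. This is the exchange axiom. $\square$

A family of sets *shatters* a set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. We use the Sauer–Shelah lemma [15]: a family on $p$ points that shatters no set of more than $g$ points has at most $\sum_{i\le g}\binom pi$ members. This sum is at most $(p+1)^g$. By the entropy bound, it is at most $2^{0.29p}$ when $g\le p/20$.

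## 3 Limits of general pseudo-polynomial algorithms

An *oracle algorithm* knows $E$, $n$ and the scenarios, and learns about the matroid through two kinds of calls.

- An independence call tests one set.
- An exact call specifies $w$ and $v$, and may also force some elements in and others out. It returns a basis satisfying these conditions, or reports that there is none.

The algorithm must be correct whichever valid basis is returned. It may be adaptive and randomized, and its other computations are free. The algorithms of [2] and of Proposition 1 are of this type.

The *level set* of an exact call is the family of all $n$-subsets satisfying its conditions, whether or not they are bases. A level set is *pure* if all its members are balanced.

**Theorem 1.** *Let $k\ge2$, let $M\ge(40k)^{10}$ be even, and put*

$$W_0=\frac{M^{(k-1)^2}}{(40k)^{5k}}.$$

*There are $k$ scenarios with costs at most $M$, on $m$ elements where $(M+1)^{k-1}/(2k)\le m\le(M+1)^{k-1}$, with the following property. Suppose that an oracle algorithm computes the optimum of MIN-MAX $\mathcal P$, or of MIN-MAX REGRET $\mathcal P$, with probability at least $2/3$ for every matroid on these elements. If all its coefficients are at most $W_0$, then it makes at least $2^{m/6}/3$ calls in the worst case.*

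*Proof.* Put $q=M+1$ and $d=k-1$. Note that $W_0\ge1$.

*The instances.* Let $E$ consist of the nonzero vectors of $\{-M/2,\dots,M/2\}^k$ whose coordinates sum to zero. Set $c^s_e=M/2+e_s$.

Dropping the last coordinate embeds $E$ in a $d$-dimensional grid of side $q$, so $m\le q^d$. On the full $k$-dimensional grid, the coordinate sum takes at most $kq$ values. Zero is a most frequent value, since convolution preserves symmetric unimodality. Hence $m\ge q^d/k-1\ge q^d/(2k)$, and in particular $m\ge640$.

The set $E$ splits into $m/2$ pairs $\{e,-e\}$. Let $n=2\lfloor m/4\rfloor$. Every union of $n/2$ pairs is balanced, so the number of balanced sets is at least

$$\binom{m/2}{\lfloor m/4\rfloor}\ge\frac{2^{m/2}}{m/2+1}\ge2^{0.48m}.\tag{1}$$

The $k$ values of any $n$-subset have average $nM/2$. Their maximum equals $nM/2$ exactly when the set is balanced. A cheapest $n$-subset for one scenario has value below $nM/2$, so it is unbalanced and is a basis of every $\mathcal N_H$. By the symmetry of the coordinates, $val^*_s$ therefore depends on neither $s$ nor $H$. Thus, for both criteria and every balanced $x$, the matroids $\mathcal N_\emptyset$ and $\mathcal N_{\{x\}}$ have different optima.

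*Large sets have many sums.* We claim that every $S\subseteq E$ with $|S|\ge m/20$ has subsets, all of the same size, with at least

$$Z=\left(\frac{q^k}{(40k)^5}\right)^d$$

different vector sums.

View $S$ in the $d$-dimensional grid. With $\varepsilon=1/(40k)$, we have $|S|\ge\varepsilon q^d$. Put

$$\ell=\left\lfloor\frac{\varepsilon q}{8d}\right\rfloor\ge\frac{q}{640k^2},\qquad\mu=\left\lceil\frac{\varepsilon q^{d-1}}2\right\rceil\ge\frac{q^{d-1}}{80k}.$$

For each direction $j=1,\dots,d$ in turn, we select $\mu$ lines parallel to the $j$th axis, and $2\ell$ previously unselected points of $S$ on each.

This is always possible. Since $\mu\le q^{d-1}$, at most $2\ell\mu d\le\varepsilon q^d/4$ points are ever selected. The lines of direction $j$ with fewer than $2\ell$ unselected points of $S$ contain at most $2\ell q^{d-1}\le\varepsilon q^d/4$ such points. The other lines therefore contain at least $\varepsilon q^d/2$ points, so there are at least $\mu$ of them.

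On each line, pair the selected points from the middle outwards. The gaps of the $\ell$ pairs are distinct positive integers. Any $\ell$ distinct positive integers have at least $\ell(\ell+1)/2+1$ subset sums. Indeed, inserting the $i$th smallest creates $i$ sums above the previous total: the new total, and the new total minus each earlier integer. Since $|A+B|\ge|A|+|B|-1$ for finite nonempty sets of integers, the gaps in direction $j$ have at least $\mu\ell^2/2\ge q^k/(40k)^5$ subset sums.

Now take one point from every pair. Changing a choice in direction $j$ changes only the $j$th of the first $d$ coordinates of the sum. The numbers of sums in the $d$ directions therefore multiply, which proves the claim.

*Pure level sets are small.* Let $X$ be a pure level set with coefficients at most $W_0$. Suppose that it shatters a set $S$ with $|S|\ge m/20$. No element of $S$ is then forced in or out. The number of possible values of $w$ on subsets of $S$ is at most

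$$mW_0+1\le2q^dW_0\le\frac{2q^{d+d^2}}{(40k)^{5k}}<Z,$$

since $d+d^2=kd$. By the claim, there are $T,T'\subseteq S$ with the same size and the same $w$-value, but different vector sums.

Choose $x\in X$ with $x\cap S=T$. Then $(x\setminus T)\cup T'$ also belongs to $X$. These two sets cannot both be balanced, a contradiction. The Sauer–Shelah lemma now gives

$$|X|\le2^{0.29m}.\tag{2}$$

*Hiding a basis.* Let the oracle return the lexicographically first unbalanced member of the level set whenever there is one. An exact call can then distinguish $\mathcal N_\emptyset$ from $\mathcal N_{\{x\}}$ only if its level set is pure and contains $x$. An independence call can do so only if it tests $x$ itself.

Suppose that the algorithm makes at most $Q$ calls. Fix its random choices, run it on $\mathcal N_\emptyset$, and draw a balanced set $x$ uniformly. By (1) and (2), the run on $\mathcal N_{\{x\}}$ differs with probability at most $Q\,2^{-0.19m}$. Over the choice of $x$ and the random choices of the algorithm, both answers are correct, and hence different, with probability at least $1/3$. Therefore $Q\ge2^{m/6}/3$. $\square$

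On these instances $mM+1\le(M+1)^k$, so the aggregated coefficients of [2] are at most

$$2M(mM+1)^{k-1}\le2(M+1)^{k^2-k+1}.$$

For fixed $k$, that method makes a number of calls polynomial in $m$. The passage from polynomially many to exponentially many calls thus takes place between the exponents $k^2-k+1$ and $k^2-2k+1$.

## 4 Lower bounds for explicit matroids

We now let the algorithm read a complete description of the matroid. A running time $f(k)M^{o(k^2)}|I|^{O(1)}$ means $f(k)M^{\eta(k)k^2}|I|^c$, where $f$ is any function, $c$ is a constant and $\eta(k)\to0$.

The next lemma turns a list of vectors into a min-max (regret) instance. A *block* is a multiset of an even number of vectors of $\{-M,M\}^d$. Different copies of a vector are different elements, and different blocks are disjoint.

**Lemma 2.** *Consider blocks with $m_0$ elements in total, and let $1\le n\le m_0$. Put $m=m_0+4n$ and suppose that $(M+1)^h>m$. In polynomial time, we can append $2h$ coordinates to the elements, add $4n$ further elements, and define $k=2(d+2h)$ scenarios with costs in $\{0,\dots,M\}$, so that:*

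1. *the $m$ vectors are distinct;*
2. *the appended coordinates sum to zero on every block;*
3. *in every matroid $\mathcal N_H$ of rank $n$ on these vectors, the min-max and min-max regret optima coincide, and they equal $nM/2$ if and only if $H\neq\emptyset$.*

*Proof.* Let $\Sigma=\{-M,-M+2,\dots,M\}$, which has $M+1$ members. Split each block into pairs. Append $(\lambda,\lambda)$ to one element of a pair and $(-\lambda,-\lambda)$ to the other, using a different pair $\pm\lambda$ of nonzero vectors of $\Sigma^h$ each time.

Next add four sets of $n$ vectors of $\Sigma^{d+2h}$. For each sign, and each of the two groups of $h$ appended coordinates, leave that group free and set all other coordinates to $M$ with the chosen sign. Each pattern offers $(M+1)^h>m$ vectors, so all vectors can be chosen distinct.

For each coordinate $j$, create two scenarios, with costs $(M+e_j)/2$ and $(M-e_j)/2$. Every $n$-subset satisfies

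$$\max_s val(x,s)=\frac{nM}2+\frac12\Big\|\sum_{e\in x}e\Big\|_\infty.$$

In each scenario, one of the four added sets has cost zero. That set is unbalanced, hence a basis. Thus $val^*_s=0$ for all $s$, and the third property follows. $\square$

Let $\varphi$ be a Boolean circuit with $L\ge1$ inputs, and let $d,t$ be positive integers with

$$L\le t\qquad\text{and}\qquad2^L\le t^d.\tag{3}$$

Let $u^0=(-M,\dots,-M)\in\mathbb Z^d$. For $1\le j\le d$, obtain $u^j$ from $u^0$ by changing coordinate $j$ to $M$. For every input $i$ and every $\beta\in\{0,1\}$, create a block $B(i,\beta)$ with $t$ copies of each of $\pm u^0,\dots,\pm u^d$.

Apply Lemma 2 with $n=2Lt(d+1)$, so that $m=12Lt(d+1)$. Each assignment $a\in\{0,1\}^L$ gives a balanced set

$$x_a=\bigcup_{i=1}^LB(i,a_i).$$

**Lemma 3.** *A pure level set with coefficients at most $W$ contains at most $mW+1$ of the sets $x_a$.*

*Proof.* Let $X$ be the level set and $A=\{a:x_a\in X\}$, viewed as a family of subsets of the inputs. We may assume that $A\ne\emptyset$. We first show that if $A$ shatters $g\le d$ inputs $i_1,\dots,i_g$, then

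$$(t+1)^g\le mW+1.\tag{4}$$

No element of a block of these inputs is forced in or out. For $j\le g$, let $p_{j,1},\dots,p_{j,t}$ be copies of $u^0$ in $B(i_j,0)$, and let $p'_{j,1},\dots,p'_{j,t}$ be copies of $u^j$ in $B(i_j,1)$. For $\nu\in\{0,\dots,t\}^g$, put

$$\omega(\nu)=\sum_{j=1}^g\sum_{l=1}^{\nu_j}\big(w(p'_{j,l})-w(p_{j,l})\big).$$

These integers lie in an interval of length at most $gtW\le mW$. If (4) fails, then $\omega(\nu)=\omega(\nu')$ for some $\nu\ne\nu'$.

By shattering, some $a\in A$ has $a_{i_j}=0$ when $\nu'_j\ge\nu_j$, and $a_{i_j}=1$ otherwise. In $x_a$, replace $p_{j,l}$ by $p'_{j,l}$ for $\nu_j<l\le\nu'_j$, and replace $p'_{j,l}$ by $p_{j,l}$ for $\nu'_j<l\le\nu_j$. The size and the $w$-value are unchanged, so the new set belongs to $X$. But the first $g$ coordinates of its sum are $2M(\nu'-\nu)\ne0$. This contradicts purity and proves (4).

If $A$ shatters $d$ inputs, then (3) and (4) give $|A|\le2^L\le t^d\le mW+1$. Otherwise let $g<d$ be the largest size of a shattered set. The Sauer–Shelah lemma gives $|A|\le(L+1)^g\le(t+1)^g\le mW+1$. $\square$

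Let $\mathcal P_1$ be the minimum cost basis problem on the matroids $\mathcal N_H$ just constructed, with $H=\{x_a:\varphi(a)=1\}$. Such a matroid is encoded by $\varphi$, the parameters, and the list of vectors and blocks. This class is explicit.

**Theorem 2.** *EXACT $\mathcal P_1$ and its search version are solvable in deterministic pseudo-polynomial time. Moreover, the following hold for each of MIN-MAX $\mathcal P_1$ and MIN-MAX REGRET $\mathcal P_1$.*

1. *An algorithm running in time $f(k)M^{o(k^2)}|I|^{O(1)}$ implies that, for every $\delta>0$, satisfiability of circuits $\varphi$ with $L$ inputs is decidable in time $O(2^{\delta L}|\varphi|^{O(1)})$.*
2. *An algorithm for costs in $\{0,1\}$ running in time $2^{o(k^2)}|I|^{O(1)}$ implies that it is decidable in time $2^{o(L)}|\varphi|^{O(1)}$.*

*Proof.* Algorithm 1 solves the exact version and its search version.

**Algorithm 1** Pseudo-polynomial algorithm for EXACT $\mathcal P_1$

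> Let $X$ denote the family of $n$-subsets $x$ with $w(x)=v$
> **if** $X$ is empty **then** output "no" and stop
> **for** each coordinate $j$ **do**
> &emsp;Find members of $X$ minimizing and maximizing $\sum_{e\in x}e_j$
> &emsp;**if** one of the two values is nonzero **then** output that member and stop
> **for** each assignment $a$ with $w(x_a)=v$ **do**
> &emsp;**if** $\varphi(a)=1$ **then** output $x_a$ and stop
> Output "no"

The emptiness test and the first loop use dynamic programming. A state records the number of elements examined, the number chosen, and their $w$-value, so there are $O(m^3(W+1))$ states. This loop finds an unbalanced member of $X$, which is a basis, whenever one exists.

If the second loop is reached, then $X$ is pure, and its only bases are the sets $x_a\in X$ with $\varphi(a)=1$. By Lemma 3, the loop has at most $mW+1$ iterations. To list the assignments, note that $w(x_a)=\sum_iw(B(i,a_i))$. Tabulate the attainable values of each suffix of this sum, and extend a partial assignment only when the table shows that it can be completed. Each assignment is then produced in polynomial time, so the algorithm is pseudo-polynomial.

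By Lemma 2, either optimum equals $nM/2$ if and only if $\varphi$ is satisfiable. It remains to choose the parameters.

For the first statement, fix $d$ and take

$$t=\max\{L,\lceil2^{L/d}\rceil\},\qquad h=d,\qquad M=\lfloor m^{1/d}\rfloor.$$

Here $m$ does not depend on $M$, condition (3) holds, and $(M+1)^h>m$. We have $k=6d$, so $M^{k^2}\le m^{36d}$. Also $m=O(dL^2\,2^{L/d})$. For a constant $c'$ independent of $d$, satisfiability is therefore decided in time

$$O\big(2^{(36\eta(6d)+c'/d+o(1))L}\,|\varphi|^{c'}\big),$$

where $d$ is fixed and $L$ grows. Choose $d$ with $36\eta(6d)+c'/d<\delta$.

For the second statement, take $M=1$, $d=\lceil\sqrt L\rceil$, $t=\max\{L,2^d\}$ and $h=\lceil\log(m+1)\rceil$. Then $m=2^{O(\sqrt L)}$ and $k=\Theta(\sqrt L)$, which gives the bound. $\square$

Lemma 3 also gives an unconditional counterpart of Theorem 1 for the smallest costs.

**Corollary 1.** *Charge $1$ for an independence call and $W+1$ for an exact call with largest coefficient $W$. For infinitely many $k$, there are $k$ scenarios with costs in $\{0,1\}$ on $2^{O(k)}$ elements such that every oracle algorithm that computes the min-max (regret) optimum on all matroids, with probability at least $2/3$, has worst-case total charge $2^{\Omega(k^2)}$.*

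*Proof.* Use the last choice of parameters above, and the oracle from the proof of Theorem 1. Compare $\mathcal N_\emptyset$ with $\mathcal N_{\{x_a\}}$ for a uniformly random assignment $a$. By Lemma 3, a call of charge $\gamma$ distinguishes them for at most $m\gamma$ assignments. As before, the two runs must differ with probability at least $1/3$. The worst-case charge is thus at least $2^L/(3m)=2^{\Omega(k^2)}$. $\square$

## 5 Lower bounds in the presence of a counting formula

The exact algorithm for spanning trees [3] does more than decide existence, since it evaluates a polynomial whose monomials are the trees. We show that even this stronger property is compatible with a quadratic lower bound.

Let $E$ be a set of distinct integer vectors. Let $G_1,\dots,G_g$ be nonempty groups of subsets of $E$, where all these subsets are pairwise disjoint and have the same size $b\ge1$, and $n=gb<m$. A *selection* is the union of one subset from each group. Let $H$ be the family of balanced selections. We denote by $\mathcal P_2$ the minimum cost basis problem on these matroids $\mathcal N_H$, encoded by $E$ and the groups. This class is explicit.

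**Theorem 3.** *For every matroid of $\mathcal P_2$, one can construct in polynomial time an arithmetic circuit computing a polynomial*

$$F(y)=\sum_{x\text{ basis}}\alpha_x\prod_{e\in x}y_e,$$

*where the $\alpha_x$ are positive integers of polynomial bit length. EXACT $\mathcal P_2$ and its search version are solvable in deterministic pseudo-polynomial time. Moreover, the following hold for each of MIN-MAX $\mathcal P_2$ and MIN-MAX REGRET $\mathcal P_2$.*

1. *An algorithm running in time $f(k)M^{o(k^2)}|I|^{O(1)}$ implies that $\kappa$-cliques in $N$-vertex graphs can be detected in time $f'(\kappa)N^{o(\kappa)}$, for some function $f'$.*
2. *An algorithm for costs in $\{0,1\}$ running in time $2^{o(k^2)}|I|^{O(1)}$ implies that cliques of size $\lceil\log N\rceil$ can be detected in time $N^{o(\log N)}$.*

*Proof.* Write $y^x=\prod_{e\in x}y_e$, and define

$$F(y)=\sum_{|x|=n}\Big\|\sum_{e\in x}e\Big\|_2^2\,y^x+\prod_{i=1}^g\sum_{B\in G_i}y^B.$$

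The first term is supported on the unbalanced sets, and the second on the selections. Hence the coefficient of $y^x$ is positive exactly when $x$ is a basis.

The second term is already a small formula. The contribution of coordinate $j$ to the first term is twice the coefficient of $z^n\theta^2$ in

$$\prod_{e\in E}\Big(1+zy_e\big(1+e_j\theta+e_j^2\theta^2/2\big)\Big).$$

Multiplying the factors one at a time, modulo $z^{n+1}$ and $\theta^3$, takes $O(mn)$ operations.

To solve the exact version, substitute $y_e=\xi^{w_e}$ and test whether the coefficient of $\xi^v$ is positive. All intermediate polynomials have degree at most $mW$ and coefficients of polynomial bit length. To find a basis, go through the elements and set $y_e=0$ whenever this leaves the coefficient positive. The remaining elements form the required basis.

We now reduce from the clique problem. The use of a few sums to enforce consistent choices of vertices follows Abboud, Lewi and Williams [1], and rests on the convexity argument of Behrend [4].

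Let $\kappa\ge2$, and consider a simple graph on $\{1,\dots,N\}$ with at least one edge. We use $d=2\kappa$ coordinates, two for each position $i\le\kappa$ of the clique, and create the following groups of options.

- For each position $i$, there is a group with one option for each vertex $p$. Its vector is $-(\kappa-1)(p,p^2)$ in the coordinates of $i$, and zero elsewhere.
- For each pair $i<j$, there is a group with one option for each ordered pair $(p,p')$ of adjacent vertices. Its vector is $(p,p^2)$ in the coordinates of $i$, $(p',p'^2)$ in those of $j$, and zero elsewhere.

Choose one option in each group. Let $p_i$ be the vertex chosen for position $i$, and let $p_{ij}$ be the vertex assigned to $i$ by the group of $\{i,j\}$. The vectors sum to zero exactly when, for all $i$,

$$\sum_{j\ne i}p_{ij}=(\kappa-1)p_i\qquad\text{and}\qquad\sum_{j\ne i}p_{ij}^2=(\kappa-1)p_i^2.$$

These equations give $\sum_{j\ne i}(p_{ij}-p_i)^2=0$, so they hold if and only if $p_{ij}=p_i$ throughout. A choice with zero sum therefore exists if and only if the graph has a $\kappa$-clique.

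All entries have absolute value at most $\Lambda=\kappa N^2$. Replace an option with vector $a$ by a block of $2\Lambda$ vectors of $\{-M,M\}^d$, of which exactly $\Lambda+a_j$ have the value $M$ in coordinate $j$. This block sums to $2Ma$.

Apply Lemma 2 with $n=2\Lambda\big(\kappa+\binom\kappa2\big)$. There are at most $\kappa^2N^2$ options, so $m\le10\kappa^3N^4$. A balanced selection exists exactly when there is a $\kappa$-clique, and either optimum decides this.

For the first statement, take $h=\kappa$ and $M=\lfloor m^{1/\kappa}\rfloor$. Then $k=8\kappa$ and $M^{k^2}\le m^{64\kappa}$. The running time is at most $f'(\kappa)N^{256\eta(8\kappa)\kappa+O(1)}$, as required.

For the second, take $M=1$, $\kappa=\lceil\log N\rceil$ and $h=\lceil\log(m+1)\rceil$. Then $k=\Theta(\log N)$ and $|I|=N^{O(1)}$, so the running time is $N^{o(\log N)}$. $\square$

The assumption that $\kappa$-cliques cannot be detected in time $f(\kappa)N^{o(\kappa)}$ is standard in parameterized complexity [5, 9]. Combining our results with the known upper bound determines the order of the exponent.

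**Corollary 2.** *MIN-MAX (REGRET) $\mathcal P_1$ and MIN-MAX (REGRET) $\mathcal P_2$ are solvable in time $f(k)M^{O(k^2)}|I|^{O(1)}$. For $\mathcal P_1$, the exponent cannot be replaced by $o(k^2)$ unless circuit satisfiability is decidable in time $O(2^{\delta L}|\varphi|^{O(1)})$ for every $\delta>0$. For $\mathcal P_2$, it cannot be replaced by $o(k^2)$ unless $\kappa$-cliques can be detected in time $f'(\kappa)N^{o(\kappa)}$.*

*Proof.* Apply Proposition 1 and Theorems 2 and 3. $\square$

## References

[1] A. Abboud, K. Lewi and R. Williams. Losing weight by gaining edges. *ESA*, 2014.

[2] H. Aissi, C. Bazgan and D. Vanderpooten. Pseudo-polynomial algorithms for min-max and min-max regret problems. *ISORA*, 2005.

[3] F. Barahona and W. R. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics* 16, 1987.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32, 1946.

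[5] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.

[6] L. Chen, Y. Mao and G. Zhang. Subset sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953, 2026.

[7] L. Chen, Y. Mao and G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.

[8] L. Chen, Y. Mao and G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.

[9] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[10] I. Doron-Arad, A. Kulik and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. *ICALP*, 2024.

[11] F. Eisenbrand, L. Rohwedder and K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. *FOCS*, 2024. arXiv:2404.03747.

[12] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing* 11, 1982.

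[13] P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

[14] L. Rohwedder and K. Węgrzycki. Fine-grained equivalence for problems related to integer linear programming. *ITCS*, 2025. arXiv:2409.03675.

[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 1972.
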